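\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{Differential Privacy for Federated Learning Over Wireless: A Proof by One Convex Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning (OTA-FL), noise from the channel and from a cooperative jammer hides individual training samples from the server. The main theorem of Mao, Yin, Yener and Liu quantifies the resulting differential privacy (DP) by means of the moments accountant. We prove that theorem, with the same constants, from the fact that a convex quadratic on an interval is largest at an endpoint. This fact yields a pointwise inequality between three probability densities, and integrating it gives the definition of DP. No moment is evaluated, no tail bound or composition theorem is applied, and no parameter is optimized. The jammer design and the versions for FedAvg and FedProx follow directly. We also examine the convergence theorem of the same paper. A two-client example shows that it fails with its printed constants, and we give a short proof of a corrected bound.
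\end{abstract}

\section{Introduction}
\label{sec:intro}
In over-the-air federated learning (OTA-FL), clients transmit their model updates at the same time and the server receives a noisy sum. The noise can provide differential privacy (DP)~\cite{dwork2014}. Each update depends on everything received earlier, however, so the received signals are in general neither independent nor jointly Gaussian. A privacy proof has to account for this feedback.

\subsection{Related Work}
Channel noise is used as a privacy mechanism in~\cite{seif2020,liu2021}. Mao, Yin, Yener and Liu~\cite{mao2024} combine it with decentralized power control and a cooperative jammer (CJ), and apply the design to Upcycled-FL~\cite{yin2024}, FedAvg~\cite{mcmahan2017} and FedProx~\cite{li2020}. Their main result, \cite[Theorem~1]{mao2024}, is a guarantee of the form $\varepsilon=R+2\sqrt{R\log(1/\delta)}$. It is proved with the moments accountant~\cite{abadi2016}, and their Theorems~2--4 rest on it.

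The simplest earlier proof of this formula known to us is that of Bun and Steinke~\cite[Lemmas~2.3--2.5 and~3.5]{bun2016}; see also~\cite{mironov2017,steinke2022}. Written out, it has five steps. One evaluates the R\'enyi divergence between two Gaussians, accumulates it over the rounds by conditioning, applies Markov's inequality to the exponentiated privacy loss, optimizes the order of the divergence, and converts the tail bound into DP. Gaussian DP~\cite{dong2022} gives a sharper guarantee through a composition theorem for trade-off functions. Fully adaptive versions of it are obtained in~\cite{smith2022} by an online Cholesky factorization and in~\cite{koskela2022} by a supermartingale argument.

Two ingredients of our proof have precedents. The first is a Gaussian with an extrapolated mean. This is the exponential tilt underlying Chernoff's method, and for a single round it appears when the square is completed in~\cite[Lemma~2.4]{bun2016}. The second is to verify DP by bounding one density pointwise by $e^\varepsilon$ times another plus a remainder of small mass. This is a standard device; a recent use with a Gaussian remainder, for a single release of a mixture mechanism, is~\cite[Lemma~B.5]{liu2026}.

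\subsection{Contributions}
We give a self-contained proof of \cite[Theorem~1]{mao2024} in which one observation replaces the five steps above. We place the densities of the whole received sequence under two neighboring datasets in a one-parameter family $\varphi_t$, scaled so that $t^2+\log\varphi_t(\y)$ is a convex quadratic in $t$. Comparing three of its values proves the theorem and exhibits $\varepsilon$ as a difference of two squares. The formula for $\varepsilon$ is known. Our contribution is this argument, which we have not seen elsewhere.

The remaining theorem of~\cite{mao2024}, its Theorem~5, concerns convergence. We do not prove it as printed, because it is false in that form. We give a counterexample and prove a bound of the same shape with corrected constants.

\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:pc} recalls the power control and states the privacy results. Section~\ref{sec:conv} treats convergence, Section~\ref{sec:num} contains the counterexample, and Section~\ref{sec:concl} closes. Appendices A--C contain the proofs; the main one is Appendix~A.

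\section{System Model}
\label{sec:model}
The model is that of~\cite{mao2024}. We number the $M$ uplink transmissions by $m=1,\dots,M$; the sums in~\cite{mao2024} label them by $2m+1$. Logarithms are natural and all maps are measurable.

\subsection{Federated Learning Model}
Client $i\in\Ic$ holds a dataset $\Dc_i$ and a loss $F_i:\Rb^d\to\Rb$. The objective is $f=\sum_i p_iF_i$, where $p_i=|\Dc_i|/|\Dc|$ and $|\Dc|=\sum_i|\Dc_i|$. Before transmission $m$, the server broadcasts a model $\wb$. Client $i$ computes a local model $\w_i$ and sends the update $\Delta_{i,m}=\w_i-\wb$. The server obtains a noisy aggregate $\y_m$, specified in~\eqref{eq:y} below.

In FedAvg the client minimizes $F_i$. In FedProx and Upcycled-FL it minimizes
\begin{equation}\label{eq:prox}
g_i(\w;\wb)=F_i(\w)+\frac{\mu}{2}\|\w-\wb\|^2,\qquad \mu>0.
\end{equation}
FedAvg and FedProx set $\wb^m=\wb^{m-1}+\y_m$. Upcycled-FL broadcasts $\wb^{2m-2}$ and performs two iterations per transmission:
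\begin{align}
\wb^{2m-1}&=\wb^{2m-2}+\y_m,\label{eq:odd}\\
\wb^{2m}&=\wb^{2m-1}+\beta_m(\wb^{2m-1}-\wb^{2m-2}),\label{eq:even}
\end{align}
where $\beta_m=\mu/(\mu+\lambda_m)$ and $\lambda_m>0$.

\subsection{Communication Model}
The downlink is noiseless. In transmission $m$, client $i$ sends $\alpha_{i,m}\Delta_{i,m}$ through the gain $h_{i,m}$. The CJ sends $\alpha_{CJ,m}$ times a standard Gaussian vector through the gain $h_{CJ,m}$. The server receives the sum plus $\Nc(0,\sigma_c^2\mathbf I)$ noise and divides it by $\alpha_{u,m}>0$. All noise vectors are independent. As in the analysis of~\cite{mao2024}, signals are treated as real. Each transmitter cancels the phase of its own channel, so we take the gains to be positive.

The bounds depend on the gains and hold for each realization of them. We also fix $\wb^0$ and the random seeds of the local solvers, which are independent of the data and the noise. Averaging over these preserves inequality~\eqref{eq:dp} below.

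\subsection{Differential Privacy}
The server follows the protocol and observes $\y=(\y_1,\dots,\y_M)$. Datasets $\Dc,\Dc'$ are neighbors for client $i$ if they differ by one sample of that client.

\begin{defn}[Differential Privacy~\cite{dwork2014}]
The algorithm is $(\varepsilon,\delta)$-DP for client $i$ if, for all such neighbors and all measurable $\Sc\subseteq(\Rb^d)^M$,
\begin{equation}\label{eq:dp}
\Pr[\y\in\Sc\mid\Dc]\le e^{\varepsilon}\Pr[\y\in\Sc\mid\Dc']+\delta.
\end{equation}
\end{defn}

Every global model, odd or even, is a function of $\y$ that does not involve the data. Hence~\eqref{eq:dp} already covers all events concerning the global models.

\section{Adaptive Private Power Control}
\label{sec:pc}

\subsection{Adaptive Power Control}
The design of~\cite{mao2024} is
\[
\alpha_{i,m}=\frac{\alpha_{u,m}\,p_i}{h_{i,m}\,\tau\,s_{i,m}}.
\]
Here $\tau$ is the clipping level. The factor $s_{i,m}\ge1$ enforces the transmit power limit and is computed from the gain and public constants. The server therefore obtains
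\begin{equation}\label{eq:y}
\y_m=\sum_{j\in\Ic}\frac{p_j}{\tau s_{j,m}}\Delta_{j,m}+\sigma_m\n_m,
\end{equation}
where the $\n_m$ are independent standard Gaussian vectors and
\begin{equation}\label{eq:sigma}
\sigma_m^2=\frac{(h_{CJ,m}\alpha_{CJ,m})^2+\sigma_c^2}{\alpha_{u,m}^2}.
\end{equation}

\begin{assum}[Sensitivity]\label{a:sens}
The sizes $|\Dc_j|$ and weights $p_j$ are fixed public constants. For every history of broadcast models, passing from $\Dc$ to a neighbor for client $i$ changes $\Delta_{i,m}$ by at most $\tau/|\Dc_i|$ in norm.
\end{assum}

This is the hypothesis used in \cite[Appendix~A]{mao2024}. There the update is taken to be $|\Dc_i|^{-1}\sum_{\xi\in\Dc_i}\eta(\xi)$ with $\|\eta(\xi)\|\le\tau$, and a neighbor adds one term while the normalization stays fixed. If a neighbor may instead replace a term, the sensitivity doubles and $R$ below becomes $4R$.

Clipping only the complete update would not suffice for the theorem. Indeed, take one client, $d=M=s_{1,1}=1$, and updates $\tau$ and $-\tau$ on two neighbors. The outputs $\Nc(\pm1,\sigma_1^2)$ then stay at a fixed total variation distance as $|\Dc|\to\infty$, while the value~\eqref{eq:eps} tends to zero for every $\delta>0$.

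\subsection{Privacy Analysis}
The following statement comprises Theorems~1 and~3 of~\cite{mao2024}.

\begin{thm}\label{thm:privacy}
Let Assumption~\ref{a:sens} hold and let every $\sigma_m>0$. Run Upcycled-FL for $2M$ iterations, or FedAvg or FedProx for $M$ iterations. For every $\delta\in[0,1]$, the algorithm is $(\varepsilon,\delta)$-DP for client $i$ with
\begin{equation}\label{eq:eps}
\varepsilon=R+2\sqrt{R\log\frac1\delta},\quad
R=\frac{1}{2|\Dc|^2}\sum_{m=1}^M\frac{1}{s_{i,m}^2\sigma_m^2}.
\end{equation}
Replacing every $s_{i,m}$ by $1$ gives an upper bound on $\varepsilon$.
\end{thm}
\begin{proof}
Appendix A gives the argument.
\end{proof}

The proof uses $R$ only as an upper bound that is valid for every $\y$. It therefore also allows $\sigma_m$ and $s_{j,m}$ to be chosen as functions of $\y_1,\dots,\y_{m-1}$, provided that the expression defining $R$ never exceeds a fixed budget, which then takes the place of $R$. This is the fully adaptive setting of~\cite{smith2022,koskela2022}.

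The jammer design of \cite[Theorems~2 and~4]{mao2024} is a consequence.

\begin{thm}\label{thm:cj}
Let Assumption~\ref{a:sens} hold for all clients. Given $\varepsilon>0$ and $\delta\in(0,1)$, put $\ell=\log(1/\delta)$ and $a=\sqrt{\ell^2+\varepsilon\ell}-\ell$. Each of the three algorithms is $(\varepsilon,\delta)$-DP for all clients if, for every $m$,
\begin{equation}\label{eq:cj}
\alpha_{CJ,m}\ge\frac{\alpha_{u,m}}{h_{CJ,m}}
\sqrt{\max\Big\{0,\ \frac{M\ell}{2|\Dc|^2a^2}-\frac{\sigma_c^2}{\alpha_{u,m}^2}\Big\}}.
\end{equation}
\end{thm}
\begin{proof}
This is deduced in Appendix B.
\end{proof}

\section{Convergence Analysis}
\label{sec:conv}
This section is independent of the privacy results. As in \cite[Appendix~C]{mao2024}, we consider Upcycled-FL in which clients minimize~\eqref{eq:prox} exactly, and we take $\alpha_{u,m}=\alpha_u$. Let $f^*=\inf f>-\infty$.

\begin{assum}[Dissimilarity]\label{a:dis}
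There are $B,\kappa_i\ge0$ such that $\sum_ip_i\|\nabla F_i\|^2\le B^2\|\nabla f\|^2$ and $\|\nabla F_i-\nabla f\|\le\kappa_i$ everywhere.
\end{assum}
\begin{assum}[Curvature]\label{a:curv}
Each $\nabla F_i$ is $L$-Lipschitz and each $g_i(\cdot\,;\wb)$ is $\rho$-strongly convex, with $L,\rho>0$.
\end{assum}
\begin{assum}[Bounded Norms]\label{a:norm}
We have $\|\nabla f\|\le G$ everywhere and $\Eb\|\wb^{2m-1}-\wb^{2m-2}\|^2\le q^2$ for $m\le M$, with $q\ge0$.
\end{assum}

In~\cite{mao2024} the increments are bounded by $q$ surely, which is possible only without Gaussian noise. The mean-square condition is weaker.

\begin{thm}[Convergence rate]\label{thm:conv}
Let Assumptions~\ref{a:dis}--\ref{a:norm} hold and suppose $C_1>0$. Then
\begin{multline}\label{eq:conv}
\min_{1\le m\le M}\Eb\|\nabla f(\wb^{2m-1})\|^2\le\frac{f(\wb^0)-f^*}{MC_1}+\frac{C_6}{C_1}\\
+\frac{1}{MC_1}\sum_{m=1}^M\big(C_2^m+C_3^m+C_4^m+C_5^m\big),
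\end{multline}
where
\begin{align*}
C_1&=\frac1{2\mu}-\frac{L^2B^2}{\mu\rho^2},\\
C_2^m&=\beta_m\Big(1+\frac{2L^2B(L+\rho)}{\mu\rho^2}\Big)qG,\\
C_3^m&=\beta_m^2\,\frac{L^2(L+\rho)^2}{\mu\rho^2}\,q^2,\\
C_4^m&=\frac1\mu\sum_ip_i\Big(1-\frac1{\tau s_{i,m}}\Big)^2(\kappa_i+G)^2,\\
C_5^m&=\frac{Ld}{2}\Big(\frac{h_{CJ,m}\alpha_{CJ,m}}{\alpha_u}\Big)^2,\qquad
C_6=\frac{Ld\sigma_c^2}{2\alpha_u^2}.
\end{align*}
\end{thm}
\begin{proof}
The bound is derived in Appendix C.
\end{proof}

Theorem~5 of~\cite{mao2024} asserts~\eqref{eq:conv} with the first four constants replaced by
\begin{align*}
\tilde C_1&=\frac1{2\mu}-\frac{LB}{\mu\rho^2},\\
\tilde C_2^m&=\beta_m\Big(1+\frac{2LB(L+\rho)}{\mu\rho^2}\Big)qG,\\
\tilde C_3^m&=\beta_m^2L\Big(1+\frac{(L+\rho)^2}{\mu\rho^2}\Big)q^2,\\
\tilde C_4^m&=C_4^m+\frac{2L-\mu}{2\mu}\sum_ip_i\frac{(\kappa_i+G)^2}{\tau^2s_{i,m}^2}.
\end{align*}
If $B\ge1$, $LB\le1$ and $\mu\le2L$, that assertion follows from Theorem~\ref{thm:conv} term by term. In general it is false. In particular, its derivation uses $L$ and $B$ in estimates of squared norms, where $L^2$ and $B^2$ are required.

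\section{Numerical Results}
\label{sec:num}
One exactly solvable instance refutes the printed constants. Let $d=1$, and let $H(w)=w^2/2$ for $|w|\le1$ and $H(w)=|w|-1/2$ otherwise. Take
\[
F_1=8H,\quad F_2=-8H,\quad (p_1,p_2)=(\tfrac34,\tfrac14),\quad\mu=16,
\]
with $\tau=s_{i,m}=1$, no noise, and initial model $1/2$. Then $f=4H$, and the assumptions hold with $L=\rho=8$, $B=2$, $G=4$ and $(\kappa_1,\kappa_2)=(4,12)$.

From the broadcast model $1/2$, the local minimizers are $1/3$ and $1$. Their weighted average is again $1/2$. Thus every iterate equals $1/2$, and we may take $q=0$. At this point $f'=2$ and $f-f^*=1/2$. Moreover $\tilde C_1=1/64>0$ and all the other constants vanish. The printed bound reads $4\le32/M$, which fails for $M\ge9$.

Under Assumption~\ref{a:norm} the failure persists for small $\sigma_c>0$. For $M=9$ the iterates are Lipschitz functions of the noise, so one may take $q=O(\sigma_c)$, and the two sides tend to $4$ and $32/9$ as $\sigma_c\to0$. That fixed points of FedProx need not be stationary was observed by Pathak and Wainwright~\cite{pathak2020}.

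\section{Conclusion}
\label{sec:concl}
The privacy guarantee of~\cite{mao2024} follows from the convexity of a single quadratic. Beyond the sensitivity bound, the learning algorithm enters only through the fact that each update depends on past signals alone. One proof therefore covers all three algorithms and gives the jammer design. The accompanying convergence bound holds once its constants are corrected.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:privacy}}
If $\delta=0$ then $\varepsilon=\infty$ and there is nothing to prove. Otherwise put $t_1=\sqrt{\log(1/\delta)}$ and $t_2=t_1+\sqrt R$, so that
\[
\delta=e^{-t_1^2},\qquad \varepsilon=t_2^2-t_1^2 .
\]

Let $\cb_m$ and $\cb_m'$ be the sum in~\eqref{eq:y} under the neighbors $\Dc$ and $\Dc'$, viewed as functions of $\y_1,\dots,\y_{m-1}$. At equal arguments only the term of client $i$ differs, so Assumption~\ref{a:sens} gives
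\begin{equation}\label{eq:gap}
\|\cb_m'-\cb_m\|\le\frac{p_i}{\tau s_{i,m}}\cdot\frac{\tau}{|\Dc_i|}=\frac1{|\Dc|\,s_{i,m}}.
\end{equation}
For real $t$, let $\cb_m(t)=\cb_m+(t-t_1)(\cb_m'-\cb_m)/\sqrt R$ and
\[
\varphi_t(\y)=\prod_{m=1}^M\frac{1}{(2\pi\sigma_m^2)^{d/2}}
\exp\Big(-\frac{\|\y_m-\cb_m(t)\|^2}{2\sigma_m^2}\Big).
\]
This is the probability density of the sequence obtained by drawing $\y_m\sim\Nc(\cb_m(t),\sigma_m^2\mathbf I)$ for $m=1,\dots,M$ in turn. In particular, $\varphi_{t_1}$ and $\varphi_{t_2}$ are the densities of $\y$ under $\Dc$ and $\Dc'$.

Fix $\y$. Then $t^2+\log\varphi_t(\y)$ is a polynomial in $t$ of degree at most two. By~\eqref{eq:gap}, its coefficient of $t^2$ is
\[
1-\frac1R\sum_{m=1}^M\frac{\|\cb_m'-\cb_m\|^2}{2\sigma_m^2}\ \ge\ 0 .
\]
It is therefore convex, and its value at $t_1\in[0,t_2]$ is at most the larger of its values at $0$ and $t_2$. Exponentiating and dividing by $e^{t_1^2}$ gives
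\[
\varphi_{t_1}(\y)\le\max\{\delta\varphi_0(\y),e^{\varepsilon}\varphi_{t_2}(\y)\}
\le\delta\varphi_0(\y)+e^{\varepsilon}\varphi_{t_2}(\y).
\]
Integrating over $\Sc$ gives~\eqref{eq:dp}, since $\int_\Sc\varphi_0\le1$. The last assertion of the theorem holds because $s_{i,m}\ge1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cj}}
By~\eqref{eq:sigma} and~\eqref{eq:cj}, $\sigma_m^2\ge M\ell/(2|\Dc|^2a^2)$. Since $s_{i,m}\ge1$, every client has $\sqrt R\le a/\sqrt\ell=\sqrt{\ell+\varepsilon}-\sqrt\ell$. The privacy level in Theorem~\ref{thm:privacy} is thus $(\sqrt\ell+\sqrt R)^2-\ell\le\varepsilon$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}
We follow the descent and telescoping scheme of~\cite{li2020,yin2024,mao2024}; estimate~\eqref{eq:dist} also appears in~\cite{mao2024}. Two observations shorten it. The hypotheses force $L<\mu$, and the even step can be removed at the outset because $f$ is $G$-Lipschitz.

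We may assume that $f$ is not constant. Then $B\ge1$ by Jensen's inequality, so $C_1>0$ implies $L<\rho$. Averaging the strong convexity of the $g_i$ gives
\[
(\rho-\mu)\|\w\|^2\le\langle\nabla f(\w)-\nabla f(\mathbf 0),\w\rangle\le2G\|\w\|
\]
for all $\w$. Hence $\rho\le\mu$, and so $L<\mu$.

Put $\ub_0=\wb^0$ and $\ub_m=\wb^{2m-1}$ for $m\ge1$. Fix $0\le m<M$, and write $\ub=\ub_m$ and $\e=\wb^{2m}-\ub$. Then $\e=\mathbf0$ if $m=0$, and $\Eb\|\e\|^2\le\beta_m^2q^2$ otherwise. The minimizer $\w_i$ of $g_i(\cdot\,;\ub+\e)$ satisfies $\w_i-\ub-\e=-\nabla F_i(\w_i)/\mu$. With $\theta_i=1/(\tau s_{i,m+1})$ and $\vb=\sum_ip_i\theta_i\nabla F_i(\w_i)$, it follows that
\[
\ub_{m+1}=\ub+\e-\vb/\mu+\sigma_{m+1}\n_{m+1}.
\]
Let $\Eb_m$ denote expectation over $\n_{m+1}$. We remove the noise by smoothness, remove $\e$ by the Lipschitz bound, and then use smoothness with $L<\mu$:
\begin{align}
\Eb_mf(\ub_{m+1})&\le f(\ub-\vb/\mu)+G\|\e\|+\tfrac{Ld}{2}\sigma_{m+1}^2\nonumber\\
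&\le f(\ub)+\frac{\|\vb-\nabla f(\ub)\|^2-\|\nabla f(\ub)\|^2}{2\mu}\nonumber\\
&\quad+G\|\e\|+C_5^{m+1}+C_6.\label{eq:desc}
\end{align}

Strong convexity gives $\rho\|\w_i-\ub-\e\|\le\|\nabla F_i(\ub+\e)\|$, whence
\begin{equation}\label{eq:dist}
\rho\|\w_i-\ub\|\le\|\nabla F_i(\ub)\|+(L+\rho)\|\e\|.
\end{equation}
Split $\vb-\nabla f(\ub)$ as
\[
\sum_ip_i\big(\nabla F_i(\w_i)-\nabla F_i(\ub)\big)+\sum_ip_i(\theta_i-1)\nabla F_i(\w_i).
\]
By~\eqref{eq:dist} and Assumption~\ref{a:dis}, the first sum has norm at most $(L/\rho)\big(B\|\nabla f(\ub)\|+(L+\rho)\|\e\|\big)$. By Jensen's inequality and $\|\nabla F_i\|\le\kappa_i+G$, the second has squared norm at most $\mu C_4^{m+1}$. Therefore
\begin{multline*}
\frac{\|\vb-\nabla f(\ub)\|^2}{2\mu}\\
\le\frac{L^2}{\mu\rho^2}\big(B\|\nabla f(\ub)\|+(L+\rho)\|\e\|\big)^2+C_4^{m+1}.
\end{multline*}
Insert this in~\eqref{eq:desc}, expand the square, bound $\|\nabla f(\ub)\|$ by $G$ in the cross term, and take expectations. With $C_2^0=C_3^0=0$,
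\begin{multline*}
C_1\Eb\|\nabla f(\ub_m)\|^2\le\Eb f(\ub_m)-\Eb f(\ub_{m+1})\\
+C_2^m+C_3^m+C_4^{m+1}+C_5^{m+1}+C_6 .
\end{multline*}

Finally, a gradient step of size $1/\mu$ from $\ub_M$ lowers $f$ by at least $\|\nabla f(\ub_M)\|^2/(2\mu)$, so
\[
C_1\Eb\|\nabla f(\ub_M)\|^2\le\Eb f(\ub_M)-f^*.
\]
Add this to the inequalities for $m=0,\dots,M-1$, drop the term $m=0$ on the left, and divide by $MC_1$. Since $C_2^M,C_3^M\ge0$ and a minimum is at most an average, \eqref{eq:conv} follows. \hfill$\square$

\end{document}
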